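# The Minimax Rate of Regression on Fractional Brownian Motion at Random Times without Independence Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression on a fractional Brownian covariate, with fractional noise and renewal sampling, has been studied with these three ingredients independent. We determine what can be achieved when only their marginal laws are known. Let the covariate and the noise have Hurst indices $H_1\in(1/2,1)$ and $H_2\in[1/2,1)$, and let the regression function be $\gamma$-Hölder with $\gamma\le1$. Let the sampling gaps lie between two positive multiples of $1/N$, and be constant or have a density. For errors of order one, and on the event that the local time at the target point is positive, the minimax rate in probability is exactly
$$N^{-\gamma H_1(1-H_2)/(\gamma H_1+1-H_2)}.$$
This is polynomially slower than under independence. The unweighted Nadaraya-Watson estimator with a Lipschitz, compactly supported kernel attains the rate. With bandwidth $N^{-\alpha}$, it is consistent uniformly over all dependence structures if and only if $\alpha<H_1$. For random gaps, the gap-weighted estimator can be inconsistent throughout that range. The lower bound rests on writing a bump function of the covariate as the difference of two fractional Gaussian noises.

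## 1 Introduction

The Nadaraya-Watson (N-W) estimator remains usable when the covariate is a nonstationary process, with local time playing the role of the design density. For a fractional Brownian motion (fBm) covariate and independent long-memory errors, it was analysed by Bourguin and Tudor (2012) and Sued, Torres and Tudor (2013). Roa, Slaoui and Torres (2026), cited below as RST, combine this model with the renewal sampling of Araya et al. (2019). They weight each observation by the following time gap and state a consistency theorem for bandwidths $N^{-\alpha}$, where $\alpha$ lies in a range contained in $(0,1/2)$.

RST take the covariate independent of the noise, and their proofs treat the sampling times as independent of both. Their ice core application shows why one would like to do without this. Carbon dioxide and temperature influence each other, and the spacing of the samples depends on past climate.

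The closest results on dependence between covariate and noise come from nonparametric cointegration. Wang and Phillips (2009, 2016) show that kernel regression on a nonstationary covariate tolerates endogeneity, and Duffy (2015) obtains uniform rates within a factor $\log^{1/2}n$ of the exogenous ones. These works use a long time span, and they generate covariate and errors by linear filters of jointly i.i.d. innovations. The minimax theory under long memory (Hall and Hart, 1990; Wang, 1996; Yang, 2001) concerns designs that are fixed or independent of the errors. We know of no minimax result for this model that leaves the dependence unrestricted.

We show that all the independence assumptions can be removed, and we find the exact price. For errors of order one, the best possible rate becomes the one displayed in the abstract. It has the form of the fixed-design rate for a function of time with smoothness $\gamma H_1$. In other words, the covariate's many returns to a level give no better rate than a single visit. The unweighted estimator attains this rate, and its range of consistency is exactly $\alpha<H_1$. The gap weights, by contrast, can destroy consistency.

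The lower bound needs a bump of the covariate to be the difference of *two* Gaussian noises of prescribed law. Subgaussian tails do not suffice for this, as Talagrand observed (see Song, 2026). We use a construction of Maurey, published by Eldan and Lehec (2014, proof of Proposition 9), which applies to martingales with bounded quadratic variation. Song (2026, Lemma 2.4) proves the corresponding statement for Lipschitz images of Gaussian vectors. The map we need is not Lipschitz in the relevant norms. Our main step is to reveal the covariate through a family of spline spaces, which gives a deterministic bound on the quadratic variation and avoids any logarithmic loss.

Our results have the following limits. They concern convergence in probability and compactly supported kernels. The gaps are of exact order $1/N$, which excludes Poisson sampling. The least favourable joint laws depend on $N$, and for random gaps they let the noise depend on the times as well as on the covariate.

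Section 2 sets out the model and assumptions. Section 3 states the two theorems, followed by the propositions and lemmas behind them. Section 4 contains the proofs and a comparison with the independent case.

## 2 Preliminaries

### 2.1 The Model and Random Times

Let $X=B^{H_1}$ and $W=B^{H_2}$ be standard fBms on $[0,1]$. The sampling times are $\tau_0=0$ and $\tau_i=(\xi_1+\dots+\xi_i)/N$, and $N(1)=\max\{i:\tau_i\le1\}$. Write $\Delta_ig=g(\tau_{i+1})-g(\tau_i)$. The responses are
$$Y_i=r(X_{\tau_i})+\sigma_N\Delta_iW,\qquad 0\le i<N(1).$$
Fix $x\in\mathbb R$, and put $h=N^{-\alpha}$ with $\alpha>0$ and $K_i=K((X_{\tau_i}-x)/h)$. The weighted estimator of RST and the unweighted estimator are
$$\hat r(x)=\frac{\sum_{i<N(1)}\xi_{i+1}K_iY_i}{\sum_{i<N(1)}\xi_{i+1}K_i},\qquad \tilde r(x)=\frac{\sum_{i<N(1)}K_iY_i}{\sum_{i<N(1)}K_i}.$$
Both are set to $0$ when the denominator vanishes.

The local time $L(1,\cdot)$ of $X$ has a continuous version (Geman and Horowitz, 1980). We work on the event $E_x=\{L(1,x)>0\}$. Its probability $p_x$ is positive because $\mathbb EL(1,x)>0$. Some such restriction is necessary, since $X$ stays away from a level $x\ne0$ with positive probability.

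### 2.2 The Noise Structure

Up to a constant, RST normalize the noise by $\sigma_N=N^{aH_2/2}$, and we do the same. The choice $a=2$ gives errors of order one. Let $\mathcal C_N$ be the set of **all** joint laws of $(X,W,\tau)$ with the three prescribed marginals.

Let $\mathcal H_1,\mathcal H_2$ be the Cameron-Martin spaces of $X,W$. Let $\mathcal D_j$ be the family of open dyadic subintervals of $(0,1)$ of length $2^{-j}$. For $I\in\mathcal D_j$, let $I^*$ be the closure of the union of $I$ and its left neighbour, if there is one. With TV denoting total variation, put
$$\|g\|_I=\sup_I|g|+\mathrm{TV}_I(g),\qquad [g]_j^2=\sum_{I\in\mathcal D_j}\|g\|_I^2,\qquad \mathcal Ig(t)=\int_0^tg .$$
The norm $\|\cdot\|_I$ is submultiplicative. Constants $c,C$ do not depend on $N$, $h$ or $j$.

### 2.3 Assumptions

**Assumption 1 (Kernel and function).** The kernel $K\ge0$ is Lipschitz, vanishes outside $[-1,1]$, and is positive on $[-1/2,1/2]$. The function $r$ belongs to the class $\Sigma$ of square-integrable functions with $|r(y)-r(z)|\le|y-z|^\gamma$, where $0<\gamma\le1$.

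**Assumption 2 (Random times).** The $\xi_i$ are i.i.d., with a law that does not depend on $N$, mean $1$, and values in $[m,M]\subset(0,\infty)$. Either $\xi_i\equiv1$ or this law has a density.

**Assumption 3 (Indices).** $1/2<H_1<1$, $1/2\le H_2<1$, and $2/(1+\gamma H_1)<a\le2$.

*Remark 1.* The triangular, Epanechnikov and quartic kernels are allowed. The gaps satisfy the second and fourth moment conditions of RST as upper bounds. The lower limit on $a$ is necessary for the bandwidth range in their theorem to be nonempty.

## 3 Main Results

Define
$$\alpha^*=\frac{H_1(1-aH_2/2)}{\gamma H_1+1-H_2},\qquad \psi_N=N^{-\gamma\alpha^*}.$$
Assumption 3 gives $a>2-2\gamma H_1/H_2$, and therefore $0<\alpha^*<H_1$.

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*(i) With $\alpha=\alpha^*$,*
$$\lim_{\lambda\to\infty}\limsup_{N\to\infty}\sup_{r\in\Sigma,\ \mathbb P\in\mathcal C_N}\mathbb P\big(|\tilde r(x)-r(x)|>\lambda\psi_N,\ E_x\big)=0 .$$

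*(ii) For every $\eta>0$ there is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{T_N}\ \sup_{r\in\Sigma,\ \mathbb P\in\mathcal C_N}\mathbb P\big(|T_N-r(x)|\ge c\psi_N,\ E_x\big)\ge\frac{p_x}2-\eta .$$
*The infimum is over all measurable functions of the responses, the times and the whole path $X$. The bound remains true if the supremum is restricted to laws under which $X$ and $\tau$ are independent.*

**Theorem 3.2.** *Let Assumptions 1–3 hold with $a=2$.*

*(i) The error $(\tilde r(x)-r(x))\mathbf 1_{E_x}$ tends to $0$ in probability, uniformly over $\Sigma\times\mathcal C_N$, if and only if $\alpha<H_1$.*

*(ii) Suppose that $\xi_1$ has a density. There are $c>0$ and laws $\mathbb P_N\in\mathcal C_N$, under which $X$ is independent of $(W,\tau)$, such that for $r=0$ and every $\alpha<H_1$,*
$$\liminf_{N\to\infty}\mathbb P_N\big(\hat r(x)\ge c,\ E_x\big)\ge p_x/2 .$$

The theorems rest on two matching propositions. Put
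$$A_N=N^{-1}h^{-(1-H_2)/H_1},\qquad \phi(y)=e^{-y^2/2},\qquad u(t)=\phi\big((X_t-x)/h\big).$$
Let $\ell=2^{-J}$ be the dyadic number with $h^{1/H_1}\le\ell<2h^{1/H_1}$.

**Proposition 3.3.** *Let $\alpha\le H_1$ and $\eta>0$. There is $c\in(0,1]$ such that, for all large $N$, one can construct independent $X$ and $\tau$ with the prescribed laws, and two fBms $W,W'$ of index $H_2$, for which*
$$\mathbb P\big(\Delta_iW'-\Delta_iW=cA_Nu(\tau_i)\ \text{ for all } i<N(1)\big)\ge1-\eta .$$

**Proposition 3.4.** *Let $\alpha<H_1$. Then $\sum_{i<N(1)}K_i\Delta_iW=O_P(NhA_N)$, uniformly over $\mathcal C_N$.*

Proposition 3.3 is obtained from five lemmas.

**Lemma 3.5.** *For $k=1,2$ and $j\ge0$, $\|\mathcal Ig\|_{\mathcal H_k}\le C2^{-j(1-H_k)}[g]_j$.*

Consider a filtration $(\mathcal F_\theta)$ generated by countably many independent Brownian motions $\beta_k$. A square-integrable, $\mathcal F_\infty$-measurable $F$ with values in $\mathcal H_2$ can be written as $F=\mathbb EF+\sum_k\int F_k\,d\beta_k$. Put
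$$Q(F)=\sup_{\|v\|\le1}\sum_k\int_0^\infty\langle F_k(\theta),v\rangle^2d\theta .$$
This is the largest quadratic variation of a unit projection of the martingale of $F$. The map $F\mapsto Q(F)^{1/2}$ is subadditive.

**Lemma 3.6 (after Maurey).** *On an extension of the probability space, there are two fBms $W,W'$ of index $H_2$ with*
$$\mathbb P(W'-W\ne F)\le\mathbb P(Q(F)\ge4)+\tfrac12\|\mathbb EF\|_{\mathcal H_2}.$$

Let $V_j$ be the space of continuous functions on $[0,1]$ that vanish at $0$ and are, on each $I\in\mathcal D_j$, linear combinations of $1,t,t^2,t^{2H_1}$. Put $V_{-1}=\{0\}$. These spaces are nested and finite-dimensional, and they lie in $\mathcal H_1$ by Lemma 3.5. Let $R_t(s)=\mathbb EX_tX_s$.

**Lemma 3.7.** *In the geometry of $\mathcal H_1$, for every $j\ge0$:*

*(a) if $g\perp V_j$, then $\sum_{I\in\mathcal D_j}\sup_I|g|^2\le C2^{-2jH_1}\|g\|^2$;*

*(b) $\operatorname{dist}(R_t,V_j)\ge c\min(t,2^{-j})^{H_1}$ for $t\in(0,1]$.*

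By (a), $\bigcup_jV_j$ is dense in $\mathcal H_1$. Choose an orthonormal basis $(g_{j,k})_k$ of each $V_j\ominus V_{j-1}$. From independent Brownian motions $\beta_{j,k},\beta'_i$ on $[0,1]$, construct
$$X=\sum_{j,k}\beta_{j,k}(1)g_{j,k},\qquad \xi_i=G^{-1}\big(\Phi(\beta'_i(1))\big).$$
Here $G$ and $\Phi$ are the distribution functions of $\xi_1$ and of $\mathcal N(0,1)$. In the next two lemmas, the filtration first runs the stages $j=0,1,\dots$ in order. Stage $j$ reveals the motions $(\beta_{j,k})_k$ and is compressed into a time interval of length $2^{-j-1}$. The filtration then runs $\beta_1',\beta_2',\dots$ in order.

**Lemma 3.8.** *Let $T:C[0,1]\to\mathcal H_2$ be a deterministic bounded linear map with $\|Tg\|\le[g]_J$ for all $g$. Then $\|\mathbb E\,Tu\|\le C$ and $Q(Tu)\le C$ almost surely, where $C$ depends only on $H_1$.*

Let $\chi=(2/m)\mathbf 1_{[0,m/2]}$. Put $\varrho=\mathbf 1_{[0,1]}$ if $\xi_i\equiv1$, and $\varrho=\chi*\chi$ otherwise. Define
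$$Sg(t)=\sum_{i:\tau_i\le1}g(\tau_i)\int_0^{Nt}\varrho(y-N\tau_i)\,dy .$$
The probability density $\varrho$ is supported in $[0,\xi_{i+1}]$ for every $i$. Hence
$$\Delta_iSg=g(\tau_i),\qquad i<N(1).\tag{1}$$
For deterministic $g$, let $\bar Sg=\mathbb E\,Sg$.

**Lemma 3.9.** *Let $\alpha\le H_1$, so that $\ell\ge1/N$.*

*(a) If $\xi_i\equiv1$ or $\alpha=H_1$, then $\|Sg\|_{\mathcal H_2}\le CN\ell^{1-H_2}[g]_J$ for every realization of $\tau$.*

*(b) If $\xi_1$ has a density, then $\|\bar Sg\|_{\mathcal H_2}\le CN\ell^{1-H_2}[g]_J$, and $Q(Su-\bar Su)=O_P(N^{2H_2+\varepsilon})$ for every $\varepsilon>0$.*

Proposition 3.4 is obtained from one lemma on $X$ alone and one on $W$ alone. Call $I$ *visited* if $|X_t-x|\le h$ for some $t\in I^*$, and let $\omega_I$ be the oscillation of $X$ on $I^*$.

**Lemma 3.10.** *With $\delta=2^{-j}$,*
$$\mathbb E\sum_{I\in\mathcal D_j\ \mathrm{visited}}(1+\delta^{-H_1}\omega_I)^2\le C\,\frac{h+\delta^{H_1}}{\delta}.$$

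For $I=(s,t)$, put $\zeta_I=|I|^{-H_2}(2W_{(s+t)/2}-W_s-W_t)$. A *tree* is a nonempty finite set of dyadic intervals that is closed under taking parents.

**Lemma 3.11.** *There is an almost surely finite $\Lambda$, depending only on $W$, such that $\sum_{I\in\mathcal T\cap\mathcal D_j}\zeta_I^2\le\Lambda^2|\mathcal T|$ for every tree $\mathcal T$ and every $j$.*

## 4 Proofs of the Lemmas, Propositions and Theorems

We write $H=H_1$, except in the first proof.

### Proof of Lemma 3.5

Let $H=H_k$ and $\delta=2^{-j}$, and extend $g$ by zero. The spectral representation of fBm gives
$$\|\mathcal Ig\|_{\mathcal H_k}^2\le C\int|\hat g(\omega)|^2|\omega|^{2H-1}d\omega .$$
For $H=1/2$, it suffices to use $\|g\|_2^2\le\delta[g]_j^2$. For $H>1/2$, the integral is a constant multiple of
$$\int_0^\infty\|g(\cdot+y)-g\|_2^2\,y^{-2H}dy .$$

Let $g_I=g\mathbf 1_I$. Then
$$\|g_I(\cdot+y)-g_I\|_2^2\le2y\sup|g_I|\,\mathrm{TV}_{\mathbb R}(g_I)\le4y\|g\|_I^2.$$
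For $y<\delta$, the supports of these differences overlap at most twice. For $y\ge\delta$, we use the bound on $\|g\|_2$. Thus $\|g(\cdot+y)-g\|_2^2\le C\min(y,\delta)[g]_j^2$, and integration gives $C\delta^{2-2H}[g]_j^2$. ∎

### Proof of Lemma 3.6

Let $\mathcal M_\theta=\frac12(\mathbb E[F\mid\mathcal F_\theta]-\mathbb EF)$. Its quadratic variation operator $\Gamma_\theta=\frac14\sum_k\int_0^\theta F_k\otimes F_k$ is increasing and norm continuous. Let $\vartheta=\inf\{\theta:\|\Gamma_\theta\|\ge1\}$. On $\{Q(F)<4\}$ we have $\vartheta=\infty$.

Take an orthonormal basis $(e_n)$ of $\mathcal H_2$, and i.i.d. standard normal variables $Z_l$ independent of $\mathcal F_\infty$. Set
$$Z_n^\pm=\pm\langle\mathcal M_\vartheta,e_n\rangle+\sum_l\langle(\mathrm{Id}-\Gamma_\vartheta)^{1/2}e_n,e_l\rangle Z_l .$$
For a finite sum $v=\sum v_ne_n$,
$$\mathbb E\,e^{i\sum v_nZ^\pm_n}=e^{-\|v\|^2/2}\,\mathbb E\exp\big(\pm i\langle\mathcal M_\vartheta,v\rangle+\tfrac12\langle\Gamma_\vartheta v,v\rangle\big)=e^{-\|v\|^2/2},$$
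because the last exponential is the terminal value of a bounded martingale started at $1$.

Each of the two sequences $(Z_n^\pm)_n$ is therefore i.i.d. standard normal, and $W^\pm=\sum_n Z_n^\pm e_n$ are fBms. On $\{Q(F)<4\}$ they satisfy $W^+-W^-=F-\mathbb EF$. By the Cameron-Martin formula, the law of $W^++\mathbb EF$ is within total variation distance $\|\mathbb EF\|/2$ of the law of fBm. Take $W=W^-$, and let $W'$ be an fBm maximally coupled with $W^++\mathbb EF$. ∎

### Proof of Lemma 3.7

Put $\delta=2^{-j}$.

**(a)** We use a duality argument of the Aubin-Nitsche type from finite element theory. Let $e_t$ be the function $s\mapsto|s-t|^{2H}$ minus its piecewise quadratic interpolant at the endpoints and midpoints of the intervals of $\mathcal D_j$. Then $R_t+\frac12e_t\in V_j$. Hence $g(t)=-\frac12\langle g,e_t\rangle$ whenever $g\perp V_j$.

We claim that, for $I\in\mathcal D_j$,
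$$\|e_t'\|_I\le C\delta^{2H-1}\big(1+\operatorname{dist}(t,I)/\delta\big)^{2H-3}.\tag{2}$$
If $\operatorname{dist}(t,I)<\delta$, the derivatives of the function and of its interpolant are both monotone on $I$ and bounded by $C\delta^{2H-1}$. Otherwise $|e_t'''|\le C\operatorname{dist}(t,I)^{2H-3}$ on $I$, and both $e_t'$ and $e_t''$ have a zero in $I$ by Rolle's theorem. This proves (2).

Choose any points $t_I\in I$ and any real numbers $c_I$. Since $2H-3<-1$, (2) and Young's convolution inequality give
$$\Big[\sum_Ic_Ie'_{t_I}\Big]_j\le C\delta^{2H-1}\Big(\sum_I c_I^2\Big)^{1/2}.$$
Lemma 3.5 then gives $|\sum_Ic_Ig(t_I)|\le C\delta^H\|g\|(\sum_I c_I^2)^{1/2}$, which is equivalent to (a).

**(b)** Let $b_n=(n+3)^{2H}-3(n+2)^{2H}+3(n+1)^{2H}-n^{2H}$. The third derivative of $s^{2H}$ is negative and tends to $0$ at infinity, so $b_0<0$ and $b_n\to0$. Fix $k$ with $9|b_k|\le|b_0|/2$, and put $d=\min(t,\delta)/(2k+6)$.

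Choose a sign so that the points $t\pm nd$, $0\le n\le k+3$, lie in the closure of one interval of $\mathcal D_j$. They also lie in $[t/2,3t/2]$. Let $\nabla_n$ be the third difference with step $\pm d$, started at $t\pm nd$. By the mean value theorem, the ratio $\lambda=\nabla_0(s^{2H})/\nabla_k(s^{2H})$ lies in $[1/9,9]$.

The functional $\nabla=\nabla_0-\lambda\nabla_k$ vanishes on $V_j$. Its norm is at most $Cd^H$, because $|g(s)-g(s')|\le|s-s'|^H\|g\|$ on $\mathcal H_1$. Finally,
$$|\nabla R_t|=\tfrac12d^{2H}|b_0-\lambda b_k|\ge\tfrac14|b_0|d^{2H}.$$
Hence $\operatorname{dist}(R_t,V_j)\ge cd^H$. ∎

### Proof of Lemma 3.8

Let $I_p=((p-1)\ell,p\ell)$, and recall that $\ell^H\asymp h$. We have $\mathbb Eu(t)=(h/w_0)\phi(x/w_0)$, where $w_0^2=h^2+t^{2H}$. Both factors are monotone in $t$, so $\|\mathbb Eu\|_{I_p}\le Cp^{-H}$. Since $2H>1$, this gives $\|\mathbb E\,Tu\|\le[\mathbb Eu]_J\le C$.

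**I. The martingale.** Consider time $\theta\in[0,1]$ on the internal clock of stage $j$. The conditional mean $\bar X$ of $X$ belongs to $V_j$. The conditional variance of $X_t$ is
$$v(t)=t^{2H}-\sum_{i<j}\sum_kg_{i,k}(t)^2-\theta\sum_kg_{j,k}(t)^2\ \ge\ \operatorname{dist}(R_t,V_j)^2.$$
Put $w=(h^2+v)^{1/2}$ and $z=(\bar X-x)/w$. The conditional mean of $u$ is $(h/w)\phi(z)$. By Itô's formula, its differential is $\sum_kq\,g_{j,k}\,d\beta_{j,k}$, where $q=hw^{-2}\phi'(z)$.

Each functional $\langle T\cdot,y\rangle$ is integration against a finite measure. The stochastic Fubini theorem therefore shows that stage $j$ contributes at most
$$\sup_\theta\ \sup\big\{[qg]_J^2:\ g\in V_j\ominus V_{j-1},\ \|g\|=1\big\}\tag{3}$$
to $Q(Tu)$. Fix such a $g$. By Lemma 3.7(a), or trivially if $j=0$,
$$\sum_{I\in\mathcal D_j}\sup_I|g|^2\le C2^{-2jH}.\tag{4}$$

**II. A bound that holds for every $\bar X$.** On an interval of $\mathcal D_j$, each of the functions
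$$g',\qquad (w^2)',\qquad 2w^3z'=2\bar X'w^2-(\bar X-x)(w^2)'$$
is a linear combination of a bounded number of real powers of $t$. By Descartes' rule of signs, each either vanishes identically or has a bounded number of zeros. Thus $g$, $w$ and $z$ have a bounded number of monotone pieces.

The function $\phi'$ is bounded and has finite variation on $\mathbb R$. Consequently, on every interval $I$ contained in a member of $\mathcal D_j$,
$$\|qg\|_I\le C\sup_I(hw^{-2})\,\sup_I|g|.\tag{5}$$

**III. Fine stages, $j\ge J$.** The function $qg$ is continuous, so the Cauchy-Schwarz inequality gives $[qg]_J^2\le2^{j-J}[qg]_j^2$. Using (4), (5) and $w\ge h$, we obtain
$$[qg]_J^2\le C2^{j-J}h^{-2}2^{-2jH}\le C2^{-(j-J)(2H-1)}.$$

**IV. Coarse stages, $j<J$.** Put $D=2^{J-j}$. Lemma 3.7(b) gives $w^2\ge ch^2\min(p,D)^{2H}$ on $I_p$. Each interval of $\mathcal D_j$ contains $D$ of the $I_p$, so (4) and (5) yield
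$$\sum_{p>D}\|qg\|_{I_p}^2\le Ch^{-2}D^{-4H}\cdot D\cdot(D\ell)^{2H}\le CD^{1-2H}.$$

On the first interval of $\mathcal D_j$, $g$ is a linear combination of $2^jt$, $(2^jt)^2$ and $(2^jt)^{2H}$. By (4) and the equivalence of norms in dimension three, its coefficients are at most $C2^{-jH}$. Hence $|g|\le C(p/D)D^Hh$ on $I_p$ for $p\le D$, and
$$\sum_{p\le D}\|qg\|_{I_p}^2\le CD^{2H-2}\sum_{p\le D}p^{2-4H}\le C\big(D^{1-2H}+D^{2H-2}\big)\log(2D).$$

Since $1/2<H<1$, the bounds on (3) have a sum over $j$ that is bounded uniformly in $J$. ∎

### Proof of Lemma 3.9

**(a)** On $I\in\mathcal D_J$, the derivative $(Sg)'$ involves only the times $\tau_i\in I^*$. If $\xi_i\equiv1$, it equals $N$ times the composition of $g$ with a nondecreasing map from $I$ into $I^*$. If $\alpha=H_1$, then $\ell<2/N$, and it is a sum of a bounded number of terms, each of $\|\cdot\|_I$-norm at most $CN\sup_{I^*}|g|$. In both cases $[(Sg)']_J\le CN[g]_J$, and Lemma 3.5 applies.

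**(b)** Put $s_i=N\tau_i$ and $\tilde g(y)=g(y/N)\mathbf 1_{[0,N]}(y)$. Then $Sg=\Pi\Psi_g$, where
$$\Psi_g=\sum_i\tilde g(s_i)\chi(\cdot-s_i),\qquad \Pi f(t)=\int_0^{Nt}(\chi*f)(y)\,dy .$$
The supremum and the variation of $\chi*f$ on an interval $[y,y+2]$ are at most $C\int_{y-1}^{y+2}|f|$. Lemma 3.5, at the level with $1/N\le2^{-j}<2/N$, therefore gives
$$\|\Pi f\|_{\mathcal H_2}\le CN^{H_2}\|f\|_{L^2(\mathbb R)}.\tag{6}$$

Let $U=\sum_{i\ge0}\mathbb P(s_i\in\cdot)$ be the renewal measure. We use Stone's decomposition (Asmussen, 2003, Theorem VII.2.10). For a gap law with a density, mean $1$ and an exponential moment, it gives $\kappa>0$ such that
$$U=\mathrm{Leb}_{[0,\infty)}+\nu,\qquad |\nu|([y,\infty))\le Ce^{-\kappa y}.$$

Now $\bar Sg=\Pi(\chi*(\tilde g\,U))$. The Lebesgue part has derivative equal to $N$ times an average of translates of $g\mathbf 1_{[0,1]}$, by amounts at most $1/N\le\ell$. By Lemma 3.5, its norm is at most $CN\ell^{1-H_2}[g]_J$. By (6), the part coming from $\nu$ has norm at most $CN^{H_2}\sup|g|\le CN\ell^{1-H_2}[g]_J$. This proves the first claim.

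Since $\bar Su=\mathbb E[Su\mid X]$, only the stages that reveal $\xi_{k+1}$ with $k\le N/m$ contribute to $Q(Su-\bar Su)$. Over such a stage, the martingale $\mathbb E[\Psi_u(y)\mid\mathcal F_\theta]$ changes by
$$\int\tilde u(s_k+z)\,\chi(y-s_k-z)\,\lambda_k(dz),\qquad \lambda_k=\delta_0+\delta_{\xi_{k+1}}*U-U.$$
We have $\lambda_k=\delta_0-\mathrm{Leb}_{[0,\xi_{k+1}]}+\delta_{\xi_{k+1}}*\nu-\nu$ and $|u|\le1$. The change is therefore at most $Ce^{-\kappa(y-s_k)}\mathbf 1_{\{y\ge s_k\}}$ in absolute value.

Let $q_k(y)$ be the quadratic variation of this martingale over the stage. Apply the Burkholder-Davis-Gundy inequality conditionally on the past, and then Minkowski's inequality. It follows that
$$Z_k=\int_0^\infty e^{\kappa z}q_k(s_k+z)\,dz$$
is bounded in every $L^p$, uniformly in $k$ and $N$. Hence $\max_{k\le N/m}Z_k=O_P(N^\varepsilon)$.

Let $f\in L^2(\mathbb R)$. By the Cauchy-Schwarz inequality, the quadratic variation of $\int f(y)\,\mathbb E[\Psi_u(y)\mid\mathcal F_\theta]\,dy$ over all these stages is at most
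$$\sum_kZ_k\int_{s_k}^\infty f(y)^2e^{-\kappa(y-s_k)}dy\le C\|f\|_2^2\max_kZ_k .$$
The last step uses $s_{k+1}-s_k\ge m$. Taking $f=\Pi^*v$ and using (6) proves the second claim. ∎

### Proof of Lemma 3.10

Let $t$ be the right endpoint of $I$, and put $Z=X_t/t^H$. For $s\in I^*$, regress $X_s-X_t$ on $Z$. The coefficient is at most $(2\delta)^H$ in absolute value, and the residual process is independent of $Z$. Therefore
$$\omega_I\le C\delta^H(|Z|+Z'),$$
where $Z'\ge0$ is independent of $Z$. By self-similarity, each moment of $Z'$ is bounded uniformly in $I$.

If $I$ is visited, then $|t^HZ-x|\le h+\omega_I$. Given $Z'$, the probability that this happens with $n-1\le|Z|<n$ is thus at most
$$Ce^{-(n-1)^2/2}\,t^{-H}\big(h+\delta^H(n+Z')\big).$$
Multiply by $C(n+Z')^2$, sum over $n\ge1$, and take expectations. The contribution of $I$ is at most $Ct^{-H}(h+\delta^H)$. Finally, the sum of $t^{-H}$ over the right endpoints is at most $C/\delta$. ∎

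### Proof of Lemma 3.11

We use the standard union bound over trees. For each $j$, the sequence $(\zeta_I)_{I\in\mathcal D_j}$ is stationary and Gaussian. Its covariance at lag $p$ does not depend on $j$ and is $O(p^{2H_2-4})$. The covariance matrices therefore have operator norm at most some $C_0$. For every $\mathcal S\subset\mathcal D_j$, it follows that
$$\mathbb E\exp\Big(\sum_{I\in\mathcal S}\zeta_I^2/(4C_0)\Big)\le2^{|\mathcal S|/2}.$$
There are at most $4^n$ trees with $n$ elements, and each meets at most $n$ levels. For the smallest admissible $\Lambda$, we obtain
$$\mathbb P(\Lambda^2>\lambda)\le\sum_{n\ge1}n\,4^n2^{n/2}e^{-\lambda n/(4C_0)},$$
which tends to $0$ as $\lambda\to\infty$. ∎

### Proof of Proposition 3.3

Let $F=cA_NSu$. By (1), it suffices to obtain $W'-W=F$ with probability at least $1-\eta$. Note that $A_NN\ell^{1-H_2}\le2$.

Suppose first that $\xi_i\equiv1$ or $\alpha=H_1$, and argue conditionally on $\tau$. Lemmas 3.8 and 3.9(a) give $\|\mathbb EF\|\le Cc$ and $Q(F)\le Cc^2$. For small $c$, Lemma 3.6 gives the result.

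In the remaining case, write
$$F=cA_N\bar Su+cA_N(Su-\bar Su).$$
By Lemmas 3.8 and 3.9(b), the mean of the first term has norm at most $Cc$, and its value of $Q$ is at most $Cc^2$. The second term is centered. Its value of $Q$ is
$$O_P\big(A_N^2N^{2H_2+\varepsilon}\big)=O_P\big(N^{-2(1-H_2)(1-\alpha/H_1)+\varepsilon}\big),$$
which tends to $0$ in probability for small $\varepsilon$. For small $c$ and large $N$, Lemma 3.6 again applies. ∎

### Proof of Proposition 3.4

We must obtain the order $\ell^{H+H_2-1}\asymp NhA_N$. Let $\Omega_N$ be the event that $X$ oscillates by at most $h/4$ on every interval of length $M/N$. Since $\alpha<H$, the Hölder continuity of $X$ gives $\mathbb P(\Omega_N)\to1$. We work on $\Omega_N$.

Define $f$ on $[0,1]$ by $f=K_i$ on $[\tau_i,\tau_{i+1})$. Then
$$0\le f(t)\le C\mathbf 1_{\{|X_t-x|\le2h\}}.\tag{7}$$
Let $\|W\|_\varepsilon$ be the Hölder norm of $W$ of order $H_2-\varepsilon$. The sum to be bounded differs from $\int_0^1f\,dW$ by at most $C\|W\|_\varepsilon N^{-H_2+\varepsilon}$.

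The piecewise linear interpolants of $W$ converge uniformly, and $f$ is a step function. Thus, path by path, we have the Faber-Schauder expansion
$$\int_0^1f\,dW=W_1\int_0^1f+\sum_{j\ge0}2^{-jH_2}\sum_{I\in\mathcal D_j}c_I\zeta_I,\qquad c_I=\frac1{|I|}\Big(\int_{I_-}f-\int_{I_+}f\Big),\tag{8}$$
where $I_-$ and $I_+$ are the left and right halves of $I$. By (7), the first term is at most $|W_1|$ times a function of $X$ with mean at most $Ch$.

Let $n$ be the largest integer with $2^{-n}\ge M/N$. For large $N$ we have $n\ge J$. If $I\in\mathcal D_j$ with $j\le n$, the values of $f$ on $I$ come from sampling times in $I^*$. So $c_I=0$ unless $I$ is visited, and $|c_I|\le C\omega_I/h$.

The visited intervals of levels at most $j$ form a tree $\mathcal T_j$, or the empty set. With $\delta=2^{-j}$, Lemma 3.10 gives $\mathbb E|\mathcal T_j|\le C(h+\delta^H)/\delta$. By Lemma 3.11, level $j\le n$ of (8) is at most
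$$\Lambda\,\delta^{H_2}\,|\mathcal T_j|^{1/2}\Big(\sum_{I\in\mathcal D_j}c_I^2\Big)^{1/2}.\tag{9}$$

**I. Levels $j<J$.** For $s<t$, the density of $(X_s,X_t)$ is at most $Cs^{-H}(t-s)^{-H}$, because the correlation of two adjacent increments is bounded away from $1$. By (7), $\sum_I c_I^2$ is therefore bounded by a function of $X$ with mean at most
$$C\delta^{-2}h^2\int_0^1\int_s^{s+\delta}s^{-H}(t-s)^{-H}\,dt\,ds\le Ch^2\delta^{-1-H}.$$
Here $\mathbb E|\mathcal T_j|\le C\delta^{H-1}$. So (9) is at most $\Lambda$ times a function of $X$ with mean at most $Ch\delta^{H_2-1}$. These means sum to at most $Ch\ell^{H_2-1}$.

**II. Levels $J\le j\le n$.** By Lemma 3.10, $\sum_I c_I^2$ is bounded by a function of $X$ with mean at most $C\delta^{2H-1}/h$. Here $\mathbb E|\mathcal T_j|\le Ch/\delta$. The mean corresponding to (9) is at most $C\delta^{H+H_2-1}$. Since $H+H_2>1$, these means sum to at most $C\ell^{H+H_2-1}$.

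**III. Levels $j>n$.** We have $\sum_{I\in\mathcal D_j}|c_I|\le\mathrm{TV}(f)$. Each interval of $\mathcal D_n$ contains a bounded number of sampling times, so
$$\mathrm{TV}(f)\le Ch^{-1}\sum_{I\in\mathcal D_n\ \mathrm{visited}}\omega_I .$$
By Lemma 3.10, the right side has mean at most $CN^{1-H}$. Together, these levels contribute at most $\|W\|_\varepsilon$ times a function of $X$ with mean at most $CN^{1-H-H_2+\varepsilon}$. For small $\varepsilon$ this is $o(\ell^{H+H_2-1})$, because $\ell\asymp N^{-\alpha/H}$ and $\alpha<H$.

We have shown that, on $\Omega_N$,
$$\Big|\sum_{i<N(1)}K_i\Delta_iW\Big|\le\big(|W_1|+\Lambda+\|W\|_\varepsilon\big)\,\Xi_N,\qquad \mathbb E\,\Xi_N\le C\ell^{H+H_2-1}.$$
The first factor depends only on $W$, while $\Xi_N$ and $\Omega_N$ depend only on $X$. The $O_P$ bound is therefore uniform over all joint laws. ∎

### Proof of Theorem 3.1

**(i)** Let $\alpha<H$. On $\Omega_N$, we have $f(t)\ge c$ whenever $|X_t-x|\le h/4$. The occupation formula and the continuity of local time give, uniformly over $\mathcal C_N$,
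$$\frac1{Nh}\sum_{i<N(1)}K_i\ \ge\ \frac ch\int_{x-h/4}^{x+h/4}L(1,y)\,dy-\frac C{Nh}=\frac c2L(1,x)+o_P(1).\tag{10}$$
When the denominator is positive, the weighted average of the $r(X_{\tau_i})$ is within $h^\gamma$ of $r(x)$. Proposition 3.4 and (10) now give, uniformly over $\Sigma\times\mathcal C_N$,
$$(\tilde r(x)-r(x))\mathbf 1_{E_x}=O_P(h^\gamma+\sigma_NA_N).\tag{11}$$
For $\alpha=\alpha^*$, both $h^\gamma$ and $\sigma_NA_N$ equal $\psi_N$.

**(ii)** Apply Proposition 3.3 with $\alpha=\alpha^*$. Put $r_0=0$ and $r_1=ch^\gamma\phi((\cdot-x)/h)$. Both belong to $\Sigma$, since $|\phi(y)-\phi(z)|\le\min(1,|y-z|)$.

Generate one sample from $r_0$ with noise $W'$, and another from $r_1$ with noise $W$. The laws of $(X,W',\tau)$ and $(X,W,\tau)$ belong to $\mathcal C_N$, and under both $X$ is independent of $\tau$. Since $\sigma_NA_N=h^\gamma$, the two samples coincide with probability at least $1-\eta$.

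When they coincide, any estimator has error at least $c\psi_N/2$ for one of the two functions. The two probabilities of such an error on $E_x$ therefore add up to at least $p_x-\eta$. ∎

### Proof of Theorem 3.2

**(i)** For $a=2$ we have $\sigma_NA_N=N^{-(1-H_2)(1-\alpha/H)}$. So (11) proves consistency when $\alpha<H$.

Now let $\alpha\ge H$ and $r=\phi(\cdot-x)$. Apply Proposition 3.3 with exponent $H$ and $\eta=p_x/2$, and compute $\tilde r(x)$ once with each noise. With probability at least $1-\eta$, the two responses differ by at least $ce^{-1/2}$, with the same sign, at every $i$ with $K_i>0$.

On that event, either the denominator vanishes and both errors equal $1$, or the two estimates differ by at least $ce^{-1/2}$. Under one of the two laws, an error of at least $ce^{-1/2}/2$ thus occurs on $E_x$ with probability at least $p_x/4$.

**(ii)** Choose a dyadic number $d\in(m/(4N),m/(2N)]$. For $p\ge1$, put $I_p=((p-1)d,pd)$ and $e_p=d^{-1}\mathcal I\mathbf 1_{I_p}$. Lemma 3.5 gives
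$$\Big\|\sum_p z_pe_p\Big\|_{\mathcal H_2}\le CN^{H_2}\Big(\sum_p z_p^2\Big)^{1/2}.$$
For i.i.d. standard normal $Z_p$ and small $c_0>0$, the covariance of $c_0N^{-H_2}\sum_p Z_pe_p$ is therefore dominated by that of fBm. We can thus construct the fBm $W$ as
$$W=W^0+c_0N^{-H_2}\sum_pZ_pe_p,$$
where $W^0$ is a centered Gaussian process independent of $(Z_p)$.

Define the times recursively. Let $p_i$ be the first index with $I_{p_i}\subset[\tau_i,\infty)$, and set
$$Z_i'=Z_{p_i},\qquad \xi_{i+1}=G^{-1}(\Phi(Z'_i)).$$
Since $2d\le m/N$, we have $I_{p_i}\subset[\tau_i,\tau_{i+1}]$. The indices $p_i$ increase strictly, and each is determined by $Z_0',\dots,Z'_{i-1}$. Hence the $Z_i'$ are i.i.d. standard normal, and $\tau$ has the required law. Given $(Z'_i)$, the unused $Z_p$ are still i.i.d. standard normal. Take $X$ independent of all these variables.

For $r=0$, conditionally on $X$ and $(Z_i')$, the variable $\hat r(x)$ is Gaussian with mean
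$$c_0\,\frac{\sum_{i<N(1)}K_i\xi_{i+1}Z'_i}{\sum_{i<N(1)}K_i\xi_{i+1}}.\tag{12}$$
The number $\mu=\mathbb E\,\xi_1Z_0'$ is positive, because $\xi_1$ is a nondecreasing, nonconstant function of $Z_0'$.

The sum $\sum_{i:\tau_i\le1}K_i(\xi_{i+1}Z_i'-\mu)$ is a martingale transform. Its second moment is at most
$$C\,\mathbb E\sum_{i:\tau_i\le1}K_i^2\le C+Ch\sum_{1\le i\le N/m}(im/N)^{-H}\le CNh .$$
Its last term is $O_P(\log N)$. By (10), the mean (12) is therefore at least $c_0\mu/(2M)$ on $E_x$, outside an event of probability $o(1)$. A Gaussian variable is at least its mean with probability at least $1/2$, which completes the proof. ∎

*Remark 2.* On the regular grid with $x\ne0$, the two samples can be made identical almost surely. Replace $u$ by $\phi((X-x)/h)-\phi((X+x)/h)$, which has mean zero by symmetry. Lemma 3.8, applied at $x$ and at $-x$, shows that both terms in Lemma 3.6 vanish for small $c$. Two regression functions that differ at $x$ by an amount of order $\psi_N$ then generate exactly the same law of the data.

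*Remark 3.* The loss relative to independence is polynomial. Suppose that $W$ is independent of $(X,\tau)$ and that $H_2>1/2$. The conditional variance of $\sum_{i<N(1)} K_i\Delta_iW$ is at most $C\iint f(s)f(t)|t-s|^{2H_2-2}ds\,dt$. For $\rho\in[0,1]$ and $s<t$, the one- and two-point density bounds give
$$\mathbb P(|X_s-x|\le2h,\ |X_t-x|\le2h)\le Ch^{1+\rho}s^{-H}(t-s)^{-\rho H}.$$
By (7), the variance is $O_P(h^{1+\rho})$ whenever $\rho H<2H_2-1$. For $H_2=1/2$, the same holds with $\rho=0$.

The noise term in (11) then becomes $\sigma_NN^{-1}h^{-(1-\rho)/2}$. Since $H+2H_2-2<\min(H,2H_2-1)$, we can choose $\rho$ with $(1-\rho)/2<(1-H_2)/H$. A value of $\alpha$ slightly above $\alpha^*$ then improves on $\psi_N$ by a power of $N$.

Table 1 gives the resulting exponents, computed from these formulas.

| $H_2$ | 0.50 | 0.60 | 0.75 | 0.90 |
|---|---|---|---|---|
| Minimax exponent under arbitrary dependence (Theorem 3.1) | 0.262 | 0.232 | 0.172 | 0.085 |
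| Supremum of the exponents guaranteed by Remark 3 under independence | 0.333 | 0.303 | 0.239 | 0.100 |

**Table 1.** Exponents of $1/N$ in the rate, for $H_1=0.55$, $\gamma=1$ and $a=2$.
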